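# A SHORT PROOF OF THE LINEARIZATION OF NONLINEAR REGRESSION QUANTILES UNDER LONG RANGE DEPENDENCE, WITH CORRECTED DESIGN CONDITIONS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the asymptotic uniform linearity theorem of Mukherjee (2000) for nonlinear regression quantiles, and of the resulting representations of estimators that converge at the natural rate. The errors are a function of a long range dependent Gaussian sequence that is independent of the regressors, and their density is continuous and positive on its support. The proof uses only second moments, involves no chaining, and is uniform over compact sets of quantile levels. Two examples show that the theorem is false under its printed hypotheses. We therefore add a nondegeneracy condition and a Lindeberg condition on the design. Neither can be omitted, and both are automatic for the standard normalizations of nonrandom and of stationary ergodic designs. Several of the original hypotheses turn out to be unnecessary.

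## 1. INTRODUCTION

Regression quantiles were introduced by Koenker and Bassett (1978) for linear models with independent errors, and were studied in nonlinear models by Jurečková and Procházka (1994). Their large sample theory usually rests on a linear approximation of the quantile score, uniform over shrinking neighborhoods of the parameter.

When the errors are long range dependent (L.R.D.), the basic tool is the uniform reduction principle of Dehling and Taqqu (1989), which replaces the empirical process by its leading Hermite term. Koul and Mukherjee (1993, 1994) extended it to weighted processes and applied it to linear models. Mukherjee (2000), cited below as M00, treated nonlinear models with random regressors. Among later works, Chan and Ling (2008) expanded residual empirical processes of long memory moving averages, Ivanov and Savych (2011) studied a single quantile in a nonlinear signal-plus-noise model, and Buchsteiner (2016) obtained a reduction principle for classes of functions by chaining with higher moments.

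The main results of M00 are its Theorem 4.1, for one quantile level, and its Theorem 4.2, the uniform version. Their proof takes a chaining argument from Koul and Mukherjee (1993) and a tightness argument from Koul (1996), and it counts the observations fitted exactly by the estimator. We prove both theorems together without any of these ingredients. The argument has three parts.

1. A finite Fourier expansion of the indicator function reduces the supremum over quantile levels to a sum of standard deviations with harmonic coefficients. This replaces chaining. For one quantile level even this step is unnecessary.
2. The regression function is replaced by its tangent at the true parameter. By Markov's inequality, the observations for which this is inaccurate have small total weight. The others are handled by one monotone bracket.
3. The same bracket bounds the total weight of the zero residuals. The score is therefore negligible at the estimator, however many residuals vanish.

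We do not prove the theorems under the printed hypotheses alone, because under those hypotheses they are false (Examples 2 and 3). We add conditions (C.3) and (C.4) of Section 4, which concern only the gradient of the regression function at the true parameter. They hold in both worked examples of M00. We obtain all the conclusions of the two theorems, and we dispense with assumptions (M.4) and (h.2b) of M00 and with its unique interpolation assumption. The rank scores of M00 are not considered.

Several devices used here are classical. The covariance bound in Lemma A.1 is standard; see Taqqu (1975) and Arcones (1994). The Fourier step is the completion method of Pólya and Vinogradov (Iwaniec and Kowalski, 2004, Ch. 12), a relative of the inequality of Erdős and Turán (1948). Finite nets with monotone brackets appear in Koul (1992) and Chan and Ling (2008). Bounding the score by the zero residuals goes back at least to Ruppert and Carroll (1980).

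Sections 2 and 3 describe the estimators and the errors. Section 4 states the theorem and deduces it from one expansion of a randomly weighted empirical process. Section 5 examines the two added conditions, and the Appendix proves the expansion.

## 2. NONLINEAR REGRESSION QUANTILES AND *L*-ESTIMATORS

The observations satisfy

$$Y_{ni}=h(\beta,X_{ni})+\epsilon_i,\qquad 1\le i\le n. \tag{2.1}$$

The regressors $X_{ni}$ are random vectors in $\mathbb R^p$, and $\beta$ lies in an open set $\Omega=\mathbb R\times\tilde\Omega\subset\mathbb R^{1+d}$. The function $h(u,x)=u_0+\tilde h(u_1,\dots,u_d,x)$ is measurable, and it is differentiable in $u$ with gradient $\dot h(u,x)$. We write $h_{ni}(u)=h(u,X_{ni})$ and $\dot h_{ni}(u)=\dot h(u,X_{ni})$. Sums over $i$ run from $1$ to $n$.

Let $\rho_\alpha(y)=y\{\alpha-I(y\le0)\}$. An $\alpha$th regression quantile $\hat\beta_n(\alpha)$ is a minimizer over $\Omega$ of $\sum_i\rho_\alpha(Y_{ni}-h_{ni}(u))$. The associated score is

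$$T(u,\alpha)=\sum_i\dot h_{ni}(u)\{I(Y_{ni}\le h_{ni}(u))-\alpha\}.$$

The least absolute deviation estimator is $\hat\beta_{LAD}=\hat\beta_n(\tfrac12)$. Let $\Lambda$ be a finite signed measure of total mass one with compact support in $(0,1)$. For a measurable choice of $\alpha\mapsto\hat\beta_n(\alpha)$, the corresponding $L$-estimator is $\hat\beta_\Lambda=\int\hat\beta_n(\alpha)\Lambda(d\alpha)$. The uniform distribution on $[\alpha_1,\alpha_2]$ gives the trimmed mean.

## 3. LONG RANGE DEPENDENCE AND ASSUMPTIONS ON THE ERRORS

Let $\{\eta_i\}$ be a stationary Gaussian sequence with standard normal marginal law $\Phi$. Its correlations are $\rho(k)=k^{-\theta}L(k)$ for $k\ge1$, where $0<\theta<1$ and $L$ is slowly varying and eventually positive. We assume the following.

(M.1) $\epsilon_i=G(\eta_i)$ for a measurable function $G$.

(M.2) The design $(X_{n1},\dots,X_{nn})$ is independent of $\{\eta_i\}$.

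(M.3) The distribution function $F$ of $\epsilon_1$ has a density $f$ that is continuous and positive on $\mathcal F=\{x:0<F(x)<1\}$.

M00 phrases (M.2) in terms of $\{\epsilon_i\}$, but its Hermite calculations are conditional on the design and use the present form. For assertions that do not mention $\eta_i$ the distinction is immaterial.

Let $H_k$ be the $k$th Hermite polynomial, so that $EH_k(\eta_1)^2=k!$, and put $J_k(x)=E[I(\epsilon_1\le x)H_k(\eta_1)]$. The Hermite rank $m$ is the least $k\ge1$ for which $J_k$ is not identically zero. As in M00, we assume $m\theta<1$ throughout and set

$$\tau=\tau_n=\{2\,m!\,(1-m\theta)^{-1}(2-m\theta)^{-1}n^{1-m\theta}L^m(n)\}^{1/2}.$$

Thus $\log n=o(\tau)$ and $\tau=o(n^{1/2})$. The dependence enters the proof only through the sums $\Gamma_k=\sum_{|l|<n}|\rho(l)|^k$, which satisfy

$$\Gamma_m=O(\tau^2),\qquad \Gamma_{m+1}\log^2n=o(\tau^2). \tag{3.1}$$

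The first relation is Karamata's theorem, $\sum_{l\le n}l^{-m\theta}L^m(l)\sim n^{1-m\theta}L^m(n)/(1-m\theta)$ (Bingham, Goldie, and Teugels, 1987, Sect. 1.5). For the second, choose $\theta'$ with $m\theta<\theta'<\min\{1,(m+1)\theta\}$. Then $|\rho(l)|^{m+1}=O(l^{-\theta'})$, so $\Gamma_{m+1}=O(n^{1-\theta'})$.

## 4. ASYMPTOTIC REPRESENTATIONS OF NONLINEAR REGRESSION QUANTILES

A *design quantity* is a measurable function of $X_{n1},\dots,X_{nn}$. Let $D_n$ be a nonsingular matrix that is a design quantity, and put

$$B_n=\tau D_n,\qquad A_n=B_n^{-1}\sum_i\dot h_{ni}(\beta)\dot h_{ni}(\beta)'.$$

Suppressing $n$, define

$$g_i(t)=D_n^{-1}\dot h_{ni}(\beta+A_n^{-1}t),\qquad \xi_i(t)=h_{ni}(\beta+A_n^{-1}t)-h_{ni}(\beta),$$

$$g_i=g_i(0),\qquad Q=\sum_ig_ig_i',\qquad \mathcal N_b=\{t\in\mathbb R^{1+d}:\|t\|\le b\}.$$

Vector norms are Euclidean and matrix norms are operator norms. Probabilities involving suprema are outer probabilities where necessary. The conditions on the design are as follows.

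(C.0) $\sum_i\dot h_{ni}(\beta)\dot h_{ni}(\beta)'$ is almost surely positive definite, and $\|A_n^{-1}\|=o_p(1)$.

(C.1) $\sum_i\|g_i\|^2=O_p(1)$, and $\sum_i\|g_i(t)-g_i\|^2=o_p(1)$ for each $t$.

(C.2) For all $b,\gamma>0$ there is a $\delta>0$ such that

$$\liminf_{n\to\infty}P\Big[\sup_{s,t\in\mathcal N_b,\ \|s-t\|\le\delta}\ \sum_i\|g_i(s)-g_i(t)\|<\gamma\tau\Big]\ge1-\gamma.$$

(C.3) $\|Q^{-1}\|=O_p(1)$.

(C.4) $\sum_i\|g_i\|^2I(\tau\|g_i\|>\gamma)=o_p(1)$ for every $\gamma>0$.

By (C.0), the set $\beta+A_n^{-1}\mathcal N_b$ lies in $\Omega$ with probability tending to one. We ignore the complementary event.

**Remark 4.1.** In this notation, the design hypotheses of M00 are the following.

- (h.0): Condition (C.0) holds, the normalized score at the true quantile is $O_p(1)$, and any $1+d$ of the equations $Y_{ni}=h_{ni}(u)$ have exactly one solution.
- (h.1): $n\max_iE\|g_i\|^2=O(1)$.
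- (h.2t): $n\max_iE\|g_i(t)-g_i\|^2\to0$, and the diagonal entries of $E\sum_ig_i(t)g_i(t)'$ are bounded away from zero.
- (h.1b): Condition (C.2) holds.
- (h.2b): Condition (C.2) holds with summand $\|g_i(s)\|\,|\xi_i(s)-\xi_i(t)|$.

The last two are printed with $\limsup$. We read this as $\liminf$, which is how M00 uses them to obtain tightness. These hypotheses imply (C.0)–(C.2). Conditions (C.3) and (C.4) are the additions.

Let $e_j$ be the $j$th unit vector, and put

$$x_\alpha=F^{-1}(\alpha),\qquad q(\alpha)=f(x_\alpha),\qquad \beta(\alpha)=\beta+x_\alpha e_1,\qquad Z_n=\frac{B_n^{-1}}{m!}\sum_i\dot h_{ni}(\beta)H_m(\eta_i).$$

**THEOREM 4.1.** *In the model* (2.1), *assume* (M.1)–(M.3), $m\theta<1$, *and* (C.0)–(C.4). *Let $\mathcal A$ be a compact subset of $(0,1)$.*

(i) *For every $b>0$,*

$$\sup_{\alpha\in\mathcal A,\ t\in\mathcal N_b}\big\|B_n^{-1}[T(\beta(\alpha)+A_n^{-1}t,\alpha)-T(\beta(\alpha),\alpha)]-q(\alpha)t\big\|=o_p(1).$$

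(ii) *Suppose that the minimizers $\hat\beta_n(\alpha)$ satisfy*

$$\sup_{\alpha\in\mathcal A}\|A_n\{\hat\beta_n(\alpha)-\beta(\alpha)\}\|=O_p(1). \tag{4.1}$$

*Then, uniformly in $\alpha\in\mathcal A$,*

$$A_n\{\hat\beta_n(\alpha)-\beta(\alpha)\}=-\frac{B_n^{-1}T(\beta(\alpha),\alpha)}{q(\alpha)}+o_p(1)=-\frac{J_m(x_\alpha)}{q(\alpha)}Z_n+o_p(1). \tag{4.2}$$

(iii) *If $F(0)=\frac12$ and* (4.1) *holds with $\mathcal A=\{\frac12\}$, then*

$$A_n(\hat\beta_{LAD}-\beta)=-\frac{B_n^{-1}}{f(0)}\sum_i\dot h_{ni}(\beta)\{I(\epsilon_i\le0)-\tfrac12\}+o_p(1)=-\frac{J_m(0)}{f(0)}Z_n+o_p(1).$$

(iv) *If* (4.1) *holds and $\Lambda$ is supported by $\mathcal A$, then*

$$\begin{aligned}A_n\Big\{\hat\beta_\Lambda-\beta-e_1\int x_\alpha\Lambda(d\alpha)\Big\}&=-\int\frac{B_n^{-1}T(\beta(\alpha),\alpha)}{q(\alpha)}\Lambda(d\alpha)+o_p(1)\\&=-Z_n\int\frac{J_m(x_\alpha)}{q(\alpha)}\Lambda(d\alpha)+o_p(1).\end{aligned}$$

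*For the trimmed mean, the first and last integrals are $(\alpha_2-\alpha_1)^{-1}$ times $\int xf(x)\,dx$ and $\int J_m(x)\,dx$, respectively, both taken over $[x_{\alpha_1},x_{\alpha_2}]$.*

**Proof.** Define

$$W(x,t)=\tau^{-1}\sum_ig_i(t)\{I(\epsilon_i\le x+\xi_i(t))-F(x)\},$$

$$U(x,t)=\tau^{-1}\sum_i\|g_i(t)\|\,I(\epsilon_i=x+\xi_i(t)).$$

Theorem A.1 of the Appendix states that, uniformly over $x$ in a compact subset of $\mathcal F$ and $t\in\mathcal N_b$,

$$W(x,t)=J_m(x)Z_n+f(x)t+o_p(1),\qquad U(x,t)=o_p(1). \tag{4.3}$$

At $u=\beta(\alpha)+A_n^{-1}t$, the $i$th residual is $\epsilon_i-x_\alpha-\xi_i(t)$, and $\dot h_{ni}(u)=D_ng_i(t)$. Hence $B_n^{-1}T(u,\alpha)=W(x_\alpha,t)$. The points $x_\alpha$, $\alpha\in\mathcal A$, lie in a compact subset of $\mathcal F$, so (i) follows from (4.3).

Now let $u=\hat\beta_n(\alpha)$ and $t=A_n\{u-\beta(\alpha)\}$. The one-sided derivative of the objective function at $u$ in any direction $v$ is nonnegative:

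$$0\le v'T(u,\alpha)+\sum_i\max\{-v'\dot h_{ni}(u),0\}\,I(Y_{ni}=h_{ni}(u)).$$

Taking $v=-(B_n^{-1})'W(x_\alpha,t)$ gives $\|W(x_\alpha,t)\|\le U(x_\alpha,t)$. By (4.1) and (4.3), it follows that $J_m(x_\alpha)Z_n+q(\alpha)t=o_p(1)$ uniformly on $\mathcal A$. Also by (4.3), $B_n^{-1}T(\beta(\alpha),\alpha)=J_m(x_\alpha)Z_n+o_p(1)$ uniformly on $\mathcal A$. Since $\inf_{\mathcal A}q>0$, this proves (ii).

Part (iii) is a special case of (ii). Part (iv) follows by integrating (4.2) and, for the trimmed mean, substituting $\alpha=F(x)$. ∎

**Remark 4.2.** A single point $\mathcal A$ gives the conclusions of Theorem 4.1 of M00, and $\mathcal A=[a,1-a]$ gives those of its Theorem 4.2. The rate condition (4.1) is assumed there too. The first LAD formula in M00 has an extra factor $m!$, a misprint in view of its formula (4.2). Assumption (M.4) of M00, which requires $J_m$ and a related function to be continuously differentiable, is not needed.

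## 5. EXAMPLES

**Example 1.** *Designs for which the added conditions are automatic.* Assume (h.0) and (h.1).

Suppose first that the design is nonrandom and $D_n=\{\sum_i\dot h_{ni}(\beta)\dot h_{ni}(\beta)'\}^{1/2}$, as in both worked examples of M00. Then $Q$ is the identity and $\tau\max_i\|g_i\|=O(\tau n^{-1/2})\to0$. So (C.3) and (C.4) hold.

Suppose next that $X_{ni}=X_i$ is stationary and ergodic and that $D_n=n^{1/2}I$. Put $y=\dot h(\beta,X_1)$, so that $E\|y\|^2<\infty$ by (h.1). Then $Q\to Eyy'$ almost surely, and the limit is nonsingular by (h.0). The sum in (C.4) has mean $E[\|y\|^2I(\|y\|>\gamma n^{1/2}/\tau)]\to0$. Again both conditions hold.

Remark 4.3 of M00 also discusses a normalization giving the slopes the rate $n^{1/2}$. It violates (h.1) and (C.1), and is covered neither by the theorems of M00 nor by ours.

In the next two examples $d=1$ and $G$ is the identity, so the error assumptions of M00 hold. The bound on the normalized score required in (h.0) follows from (h.1), Lemma A.1, and (3.1).

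**Example 2.** *Condition* (C.4) *cannot be omitted.* Let $h(u,x)=u_0+u_1x$ and $D_n=n^{1/2}I$. Let the design be a uniformly random permutation of

$$n^{1/2},\ 2/n^2,\ 3/n^2,\ \dots,\ n/n^2.$$

These values are distinct, and $Q$ is nonrandom and converges to the identity. Thus (h.0) and (C.3) hold. We have $nE\|g_i\|^2\to2$ and $g_i(t)\equiv g_i$, which give (h.1), (h.2t), and (h.1b). Since $\xi_i(t)=\tau g_i'Q^{-1}t$, the sum in (h.2b) is at most $\delta\tau\|Q^{-1}\|\operatorname{tr}Q$. All the hypotheses of M00 therefore hold.

However, for every $u$, the second coordinate of $B_n^{-1}T(u,\alpha)$ is at most

$$\tau^{-1}n^{-1/2}\sum_i|X_{ni}|\le2/\tau\to0$$

in absolute value. So conclusion (i) fails at $t=be_2$. Remark 4.1 of M00 asserts that its hypotheses imply $\max_i|\xi_i(t)|=o_p(1)$. Here this maximum is of order $\tau$.

**Example 3.** *Condition* (C.3) *cannot be omitted.* Let $\beta=0$, $p=2$, and $h(u,(x,y))=u_0+x\psi_y(u_1)$, where

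$$\psi_0(z)=z,\qquad \psi_y(z)=y^{-1}\operatorname{arsinh}(yz)\quad(y\ne0).$$

Each $\psi_y$ is a bijection of $\mathbb R$ with $0<\psi_y'\le\psi_y'(0)=1$. Put $k_i=i-(n+1)/2$, $w=\tau n^{-1/2}$, and $D_n=\operatorname{diag}(n^{1/2},n^{3/2})$. Toss one fair coin. On heads let $X_{ni}=(k_i,0)$ for all $i$, and on tails let $X_{ni}=(n^{-1/2}k_i,n)$ for all $i$.

On heads, $g_i(t)=(n^{-1/2},n^{-3/2}k_i)'$ and $A_n^{-1}=\operatorname{diag}(w,O(w/n))$. On tails, $g_i(t)$ has first coordinate $n^{-1/2}$ and second coordinate at most $1/(2n)$ in absolute value, and $A_n^{-1}=\operatorname{diag}(w,O(w))$. This gives (h.0), (h.1), (h.2t), (h.1b), and (C.4). The lower bound in (h.2t) comes from heads.

On heads, $\xi_i(t)$ is linear in $t$ with coefficients $O(w)$. On tails,

$$\xi_i(t)=w\,e_1't+O(n^{-1/2}\log n)=w\,e_1't+o(w)$$

uniformly in $i$ and $t\in\mathcal N_b$. Hence (h.2b) holds, and this time $\max_i|\xi_i(t)|\to0$ as well.

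Yet on tails the second coordinate of $B_n^{-1}T(u,\alpha)$ is at most $1/\tau$ in absolute value for every $u$. So (i) fails on an event of probability $\frac12$. The step of M00 that breaks down is the expansion of the centering term $\mu_h$, stated without justification in the proof of its Theorem A.1.

## APPENDIX: EXPANSION OF THE RANDOMLY WEIGHTED EMPIRICAL PROCESS

The assumptions of Section 3 are in force. Let $E_X$ denote expectation given the design. By (M.2), design quantities act as constants under $E_X$. We use repeatedly that $E_X|Y_n|=o_p(1)$ implies $Y_n=o_p(1)$.

For complex-valued $\phi\in L^2(\Phi)$, with norm $\|\phi\|_\Phi$, let $P_k\phi$ be the sum of its Hermite components of degree at least $k$.

**LEMMA A.1.** *For $\phi_1,\dots,\phi_n\in L^2(\Phi)$ and $k\ge1$,*

$$E\Big|\sum_i(P_k\phi_i)(\eta_i)\Big|^2\le\Gamma_k\sum_i\|\phi_i\|_\Phi^2.$$

**Proof.** We have $EH_l(\eta_i)H_{l'}(\eta_j)=I(l=l')\,l!\,\rho(i-j)^l$. By Cauchy–Schwarz, the covariance of the $i$th and $j$th terms therefore has modulus at most

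$$|\rho(i-j)|^k\|\phi_i\|_\Phi\|\phi_j\|_\Phi\le\tfrac12|\rho(i-j)|^k(\|\phi_i\|_\Phi^2+\|\phi_j\|_\Phi^2).$$

Sum over $i$ and $j$. ∎

For weights $a\in\mathbb R^n$ and shifts $s\in\mathbb R^n$, define

$$V(x;a,s)=\tau^{-1}\sum_ia_i\{I(\epsilon_i\le x+s_i)-F(x)\},\qquad Z(a)=\frac1{m!\,\tau}\sum_ia_iH_m(\eta_i),$$

$$R(x)=\sum_ia_i\{I(\epsilon_i\le x+s_i)-F(x+s_i)-J_m(x+s_i)H_m(\eta_i)/m!\}.$$

By the definition of $m$, the expression in braces in $R(x)$ is $[P_{m+1}I(G\le x+s_i)](\eta_i)$. By Lemma A.1 and (3.1), there is a constant $C$ such that, for all $n$ large and every design quantity $a$,

$$E_XZ(a)^2\le C\|a\|^2. \tag{A.1}$$

**LEMMA A.2.** *For $n\ge2$ and all nonrandom $a,s\in\mathbb R^n$,*

$$E\sup_x|R(x)|\le5(1+\log n)\,\Gamma_{m+1}^{1/2}\|a\|.$$

**Proof.** Splitting $a$ into its positive and negative parts costs a factor $\sqrt2$. So it suffices to prove the bound for $a_i\ge0$, with $3$ in place of $5$.

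Let $y_1<\dots<y_{N-1}$ be the distinct points among $F^{-1}(l/n^2)-s_i$, where $1\le l<n^2$ and $1\le i\le n$. Put $y_0=-\infty$ and $y_N=\infty$. Then $N\le n^3$ and $R(y_0)=R(y_N)=0$. On each interval $[y_{j-1},y_j]$, the function $F(\cdot+s_i)$ varies by at most $n^{-2}$. By Cauchy–Schwarz, $J_m(\cdot+s_i)$ varies there by at most $(m!)^{1/2}/n$. Since the indicators are monotone in $x$,

$$\sup_x|R(x)|\le\max_j|R(y_j)|+\sum_ia_i\{n^{-2}+n^{-1}(m!)^{-1/2}|H_m(\eta_i)|\}.$$

The last sum has mean at most $2\|a\|$.

Define the function $\kappa_i:\mathbb R\to\{1,\dots,N\}$ by $y_{\kappa_i-1}<G-s_i\le y_{\kappa_i}$, and let $\zeta=\exp(2\pi\sqrt{-1}/N)$. Finite Fourier inversion gives

$$I(G\le y_j+s_i)=I(\kappa_i\le j)=\sum_{k=0}^{N-1}\omega_k(j)\zeta^{k\kappa_i},\qquad \omega_k(j)=\frac1N\sum_{l=1}^j\zeta^{-kl}.$$

For $k\ne0$, summing the geometric series gives

$$|\omega_k(j)|\le\frac1{N\sin(\pi k/N)}\le\frac1{2\min(k,N-k)},$$

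a bound that does not depend on $j$. Applying $P_{m+1}$ removes the term $k=0$, and so

$$\max_j|R(y_j)|\le\sum_{k=1}^{N-1}\frac1{2\min(k,N-k)}\Big|\sum_ia_i(P_{m+1}\zeta^{k\kappa_i})(\eta_i)\Big|.$$

By Lemma A.1, each modulus has mean at most $\Gamma_{m+1}^{1/2}\|a\|$. The coefficients sum to at most $1+3\log n$, and $\Gamma_{m+1}\ge1$. ∎

**LEMMA A.3.** *Let $a$ and $s$ be design quantities such that, for every $\gamma>0$,*

$$\|a\|=O_p(1),\qquad\sum_i|a_is_i|=O_p(\tau),\qquad\sum_i|a_is_i|I(|s_i|>\gamma)=o_p(\tau).$$

*Then, for every compact $K\subset\mathcal F$,*

$$\sup_{x\in K}\Big|V(x;a,s)-J_m(x)Z(a)-f(x)\tau^{-1}\sum_ia_is_i\Big|=o_p(1).$$

**Proof.** Choose constants $\gamma_n\downarrow0$ so slowly that $\sum_i|a_is_i|I(|s_i|>\gamma_n)=o_p(\gamma_n\tau)$. Replacing $s_i$ by $0$ whenever $|s_i|>\gamma_n$ changes the supremum by at most

$$(\gamma_n^{-1}+\max_Kf)\,\tau^{-1}\sum_i|a_is_i|I(|s_i|>\gamma_n)=o_p(1).$$

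We may therefore assume that all $|s_i|\le\gamma_n$. For large $n$, the $\gamma_n$-neighborhood of $K$ lies in a fixed compact set $K'\subset\mathcal F$. The expression to be bounded equals

$$\frac{R(x)}\tau+\frac1\tau\sum_ia_i\{F(x+s_i)-F(x)-f(x)s_i\}+\frac1{m!\,\tau}\sum_ia_iH_m(\eta_i)\{J_m(x+s_i)-J_m(x)\}.$$

The first term is uniformly $o_p(1)$ by Lemma A.2, applied conditionally, and (3.1). The second is uniformly $o_p(1)$ because $f$ is uniformly continuous on $K'$ and $\sum_i|a_is_i|=O_p(\tau)$.

For the third, put

$$S(u)=\frac1{m!\,\tau}\sum_ia_iH_m(\eta_i)\{I(u\le s_i)-I(u\le0)\},$$

which vanishes for $|u|>\gamma_n$. By the definition of $J_m$, the third term is $\int H_m(y)S(G(y)-x)\,\Phi(dy)$. By Cauchy–Schwarz, its square is at most

$$m!\int S(u)^2f(x+u)\,du\le m!\,\max_{K'}f\int S(u)^2\,du.$$

The right side does not depend on $x$, and (A.1) gives

$$E_X\int S(u)^2\,du\le C\sum_ia_i^2|s_i|\le C\gamma_n\|a\|^2=o_p(1).$$

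∎

**THEOREM A.1.** *Under the assumptions of Theorem* 4.1, *both relations in* (4.3) *hold uniformly on $K\times\mathcal N_b$, for every compact $K\subset\mathcal F$ and every $b>0$.*

**Proof.** Fix $0<\delta<1$. By (C.2) with $\gamma=\delta^2$, there are a finite set $\mathcal V\subset\mathcal N_b$ and a Borel map $t\mapsto\bar t$ from $\mathcal N_b$ to $\mathcal V$, with $\|t-\bar t\|\le\delta$, such that the event

$$\mathcal E_n=\Big\{\sup_{t\in\mathcal N_b}\sum_i\|g_i(t)-g_i(\bar t)\|\le\delta^2\tau\Big\}$$

has probability at least $1-2\delta^2$ for large $n$. Define the design quantities

$$z_i=\max_{v\in\mathcal V}\|g_i(v)-g_i\|,\qquad c_i=\|g_i\|+z_i,$$

$$\ell_i(v)=\tau g_i'Q^{-1}v,\qquad \sigma_i=\tau\|Q^{-1}\|\{(1+b)\delta c_i+bz_i\}.$$

By (C.1), $\sum_iz_i^2=o_p(1)$ and $\sum_ic_i^2=\operatorname{tr}Q+o_p(1)=O_p(1)$.

*Step 1: Replacing $h$ by its tangent.* Work on $\mathcal E_n$ and let $t\in\mathcal N_b$. Since $D_n'A_n^{-1}=\tau Q^{-1}$, the function $\lambda\mapsto\xi_i(\lambda t)$ has derivative $\tau g_i(\lambda t)'Q^{-1}t$, which is bounded on $[0,1]$. Therefore

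$$\xi_i(t)-\ell_i(\bar t)=\tau g_i'Q^{-1}(t-\bar t)+\tau\int_0^1\{g_i(\lambda t)-g_i\}'Q^{-1}t\,d\lambda.$$

It follows that

$$|\xi_i(t)-\ell_i(\bar t)|\le\tau\|Q^{-1}\|\{\delta c_i+bz_i+br_i(t)\},\qquad r_i(t)=\int_0^1\|g_i(\lambda t)-g_i(\overline{\lambda t})\|\,d\lambda.$$

Call $i$ *bad* for $t$ if $r_i(t)\ge\delta c_i$. Since $\sum_ir_i(t)\le\delta^2\tau$, we obtain

$$\sum_{i\text{ bad}}c_i\le\delta\tau,\qquad |\xi_i(t)-\ell_i(\bar t)|<\sigma_i\quad\text{for all other }i. \tag{A.2}$$

*Step 2: The bracket.* If $i$ is not bad, then

$$|I(\epsilon_i\le x+\xi_i(t))-I(\epsilon_i\le x+\ell_i(\bar t))|\qquad\text{and}\qquad I(\epsilon_i=x+\xi_i(t))$$

are both at most $I(-\sigma_i<\epsilon_i-x-\ell_i(\bar t)\le\sigma_i)$. On $\mathcal E_n$, replacing the weights $g_i(t)$ by $g_i(\bar t)$ changes $W$ and $U$ by at most $\delta^2$. Moreover $\|g_i(\bar t)\|\le c_i$. Thus, by (A.2), both $\|W(x,t)-V(x;g(\bar t),\ell(\bar t))\|$ and $U(x,t)$ are at most

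$$\delta^2+\delta+V(x;c,\ell(\bar t)+\sigma)-V(x;c,\ell(\bar t)-\sigma). \tag{A.3}$$

Here $V$ and $Z$ act coordinatewise on vector weights. Only finitely many pairs of weights and shifts now remain.

*Step 3: Applying Lemma A.3.* Each of these pairs satisfies $|a_i|\le c_i$ and $|s_i|\le M\tau c_i$, where $M=(1+3b)\|Q^{-1}\|=O_p(1)$ by (C.3). Also, for every $\gamma>0$, (C.4) gives

$$\sum_ic_i^2I(\tau c_i>\gamma)\le4\sum_i\|g_i\|^2I(2\tau\|g_i\|>\gamma)+4\sum_iz_i^2=o_p(1).$$

So Lemma A.3 applies to every pair. Uniformly on $K\times\mathcal V$, it yields

$$\begin{aligned}V(x;g(v),\ell(v))&=J_m(x)Z(g(v))+f(x)\sum_ig_i(v)g_i'Q^{-1}v+o_p(1)\\&=J_m(x)Z_n+f(x)v+o_p(1).\end{aligned}$$

The second equality uses $Z_n=Z(g)$, (A.1), (C.1), and (C.3). Likewise, the difference of the two $V$ terms in (A.3) is, uniformly,

$$2f(x)\tau^{-1}\sum_ic_i\sigma_i+o_p(1)=2f(x)(1+b)\delta\|Q^{-1}\|\operatorname{tr}Q+o_p(1).$$

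Finally, $\|f(x)(t-\bar t)\|\le\delta\max_Kf$. On $\mathcal E_n$, the suprema over $K\times\mathcal N_b$ of $\|W(x,t)-J_m(x)Z_n-f(x)t\|$ and of $U(x,t)$ are therefore at most

$$\delta\Big[2+\max_Kf\,\{1+2(1+b)\|Q^{-1}\|\operatorname{tr}Q\}\Big]+o_p(1).$$

The factor in square brackets is $O_p(1)$ and does not depend on $\delta$. Let $n\to\infty$ and then $\delta\to0$. ∎

**Remark A.1.** If $K$ is a single point, Lemma A.1 gives $E_XR(x)^2\le\Gamma_{m+1}\|a\|^2$ directly. Lemma A.2 can then be skipped, so the theorem for one quantile level requires no maximal inequality.

**Remark A.2.** The same proof covers a different repair of M00, in which its unjustified steps become hypotheses. In place of (C.3) and (C.4), suppose that (h.2b) holds with the supremum inside the sum and that, for all $b$ and $v$,

$$\sup_{t\in\mathcal N_b}\max_i|\xi_i(t)|=o_p(1),\qquad\sum_i\|g_i(v)\|\,|\xi_i(v)|=O_p(\tau),\qquad\tau^{-1}\sum_ig_i(v)\xi_i(v)=v+o_p(1).$$

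For each $v\in\mathcal V$, take

$$\ell_i(v)=\xi_i(v),\qquad c_i=\|g_i(v)\|,\qquad\sigma_i=n^{-1}+\sup_{\bar t=v}|\xi_i(t)-\xi_i(v)|.$$

Then (A.2) holds with no bad indices, so Step 1 is unnecessary and Step 2 is unchanged. For a fine enough net, $\tau^{-1}\sum_ic_i\sigma_i\le\delta$ for all $v$ on a design event whose probability is eventually at least $1-2\delta^2$. Apply Lemma A.3 with the weights set to zero off this event. On the event, the difference of the $V$ terms in (A.3) is at most $2\delta\max_Kf+o_p(1)$, and $V(x;g(v),\ell(v))=J_m(x)Z_n+f(x)v+o_p(1)$. Hence (4.3) and Theorem 4.1 hold under these hypotheses too.
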